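# Aircraft Landing Problem: An Optimal-Time Algorithm for a Landing Sequence Given in k Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal timing of a given landing sequence on one runway, with time windows, linear earliness and tardiness penalties, and separations between consecutive aircraft only. Awasthi, Kramer and Lässig gave an $O(N^3)$ algorithm for $N$ aircraft. We show that the cost can be tied to how much the sequence differs from sequences seen before. After $O(n\log^2 n)$ preprocessing of reference sequences of total length $n$, we find the exact minimum penalty of any sequence made of $k$ pieces in deterministic time $O(k\log(2N/k))$. A piece is a contiguous part of a reference sequence or a single arbitrary aircraft. The bound is optimal for algebraic computation trees for all $2\le k\le N$. We also maintain the optimum under insertions and deletions in $O(\sqrt N\log N)$ time per operation. The exponent $1/2$ is optimal under the Online Matrix-Vector conjecture.

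## 1 Introduction

An arrival controller decides in which order the approaching aircraft land, and when. Each aircraft has a time window and a target time, and landing early or late is penalized. Wake turbulence forces a minimum gap behind each landing. Choosing the order is NP-hard, so many methods search over orders and solve a timing problem for each candidate.

Awasthi, Kramer and Lässig [1] treat the timing problem when an aircraft must be separated only from its immediate predecessor. They give an $O(N^3)$ algorithm and call it inside simulated annealing. We keep their separation assumption throughout.

The candidates in such a search are closely related. Permuting $q$ aircraft of a known sequence produces a sequence with at most $2q+1$ pieces. Nevertheless, a single exchange can alter every optimal landing time.

Our main result is that, after $O(n\log^2n)$ preprocessing, a sequence given in $k$ pieces can be optimized in worst-case time
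$$O\big(k\log(2N/k)\big).$$
The output is the minimum penalty and the landing times of any $k$ chosen aircraft (Theorems 1 and 2). Thus an exchange or a relocated block costs $O(\log N)$, however far apart the positions are. At the other end, $k=N$ requires no preprocessing and solves the problem of [1] in $O(N)$ time. Theorem 3 gives a matching lower bound for algebraic computation trees for every $2\le k\le N$. Theorems 4 and 5 treat a sequence that keeps changing, with a conditional lower bound.

## 2 Related Work

The standard model of aircraft landing is that of Beasley et al. [2]. For a fixed order and consecutive separations it becomes an isotonic regression problem. In 1988, Garey, Tarjan and Wilfong [3] solved the version with symmetric penalties in $O(N\log N)$ time. The same bound is known with weights; see Ahuja and Orlin [4] and Rote [5]. In 2016, Kolmogorov, Pock and Rolínek [6] obtained $O(N\log\log N)$ for a class of chain problems that includes ours. This is the best published bound we know for arbitrary real data. Within the landing literature, Faye [7] gave an $O(N^2)$ algorithm in 2018. In 2026, Berendsohn, Gorbachev and Kozma [8] solved a related unweighted problem, finding the final contents of a heap, in linear time.

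The closest work on re-optimization is by Ibaraki et al. [9]. Using cost functions of prefixes and suffixes of vehicle routes, they evaluate a candidate in logarithmic time, amortized over the scan of a neighbourhood. Vidal et al. [10] survey such methods and describe moves as concatenations of subsequences. We know of no earlier worst-case sublinear bound for arbitrary interior pieces under these penalties.

Several of our tools are known:

- Lemmas 1 and 2 are forms of the classical threshold description of isotonic regression; see Hochbaum [11].
- Lemma 3 combines the usual dynamic program [5, 9] with path copying [12] and a standard decomposition of ranges [13].
- Lemma 5 uses prune and search [14], and we use linear-time median selection [15].

The main technical step is Lemma 4, a simultaneous search in many trees. Frederickson and Johnson [16] obtain a comparable bound for selection by rank from sorted columns. Our search must handle arbitrary real weights. It draws on the ideas of tentative pruning [17] and of weighting candidates in searches with errors [18].

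## 3 Problem Formulation

Number the aircraft $1,\dots,N$ in landing order. Let

- $[E_i,L_i]$ be the finite time window of aircraft $i$, and $T_i\in[E_i,L_i]$ its target time,
- $g_i,h_i\ge0$ be its penalties per unit of earliness and tardiness,
- $S_{i,j}$ be the separation required when $j$ directly follows $i$,
- $ST_i$ be its scheduled landing time.

With $z^+=\max\{z,0\}$, the problem is
$$\min\sum_{i=1}^N \big(g_i(T_i-ST_i)^++h_i(ST_i-T_i)^+\big)\quad\text{s.t.}\quad E_i\le ST_i\le L_i,\quad ST_{i+1}-ST_i\ge S_{i,i+1}.\tag{1}$$
If $S$ satisfies the triangle inequality, these constraints imply all pairwise separations.

**Definition 1.** A *segment* is a nonempty contiguous part of a sequence. Fix some *reference sequences* of total length $n$. A sequence is *given in $k$ pieces* if it is presented as a concatenation of $k$ items. Each item is a single aircraft with its data, or a segment of a reference sequence specified by its endpoints.

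Reversed segments are covered by also storing the reversed reference sequences. Addition, subtraction, multiplication and comparison of reals take constant time, as does looking up $S_{i,j}$. Reals are never rounded.

## 4 The Exact Algorithm

We replace each piece by two monotone functions stored in search trees. This leaves a problem with $O(k)$ variables. We solve it at the cost of a constant number of root-to-leaf descents per tree, on average.

### 4.1 Thresholds

Put $o_i=\sum_{j<i}S_{j,j+1}$ and $x_i=ST_i-o_i$. The separation constraints become $x_1\le\dots\le x_N$. For a large number $\Lambda$, define
$$f_i(x)=g_i(T_i-o_i-x)^++h_i(x+o_i-T_i)^++\Lambda\operatorname{dist}(x+o_i,[E_i,L_i]),$$
and let $d_i$ be the right derivative of $f_i$. We keep $\Lambda$ symbolic: slopes and costs have the form $u\Lambda+w$ and are compared lexicographically. They are only added, subtracted, or multiplied by times.

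A *staircase* is a nondecreasing, right-continuous function on $\mathbb R$ with finitely many values. A *chain* is a list of staircases, each negative near $-\infty$ and positive near $+\infty$. The $d_i$ form a chain. The rest of this subsection applies to any chain, with $f_i$ an antiderivative of $d_i$.

Let $\Phi_t(c)=\sum_{i\le c}d_i(t)$. For an index interval $I=[a,b]$, let $\kappa_I(t)$ be the largest maximizer of $\Phi_t(c)$ over $a-1\le c\le b$. Define
$$x_i^I=\min\{t:\kappa_I(t)\ge i\},\qquad i\in I.$$

**Lemma 1.** *The vector $x^I$ is well defined, and $x_i^I\le t$ if and only if $i\le\kappa_I(t)$. It minimizes $\sum_{i\in I}f_i(x_i)$ over nondecreasing vectors.*

*Proof.* For $c'<c$, the difference $\Phi_t(c)-\Phi_t(c')$ is nondecreasing in $t$. Hence $\kappa_I$ is a staircase rising from $a-1$ to $b$, which gives the first sentence. For any nondecreasing $x$ with entries in $[\alpha,\beta]$,
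$$\sum_{i\in I} f_i(x_i)=\sum_{i\in I}f_i(\beta)-\int_\alpha^\beta\sum_{i\in I:\,x_i\le t}d_i(t)\,dt.\tag{2}$$
The integrand is a sum over a prefix of $I$, and $x^I$ maximizes it for every $t$. ∎

**Lemma 2.** *Split $I=[a,b]$ into nonempty intervals $J=[a,p]$ and $K=[p+1,b]$. Then*
$$x_i^I=\min\{x_i^J,x_{p+1}^I\}\quad(i\in J),\qquad x_i^I=\max\{x_i^K,x_p^I\}\quad(i\in K).$$
*In particular, if $x_p^I<x_{p+1}^I$, then $x^I$ is the concatenation of $x^J$ and $x^K$.*

*Proof.* For $t<x_{p+1}^I$ we have $\kappa_I(t)\le p$, so $\kappa_I(t)=\kappa_J(t)$. For $t\ge x_{p+1}^I$, both sides of the first identity are at most $t$. Lemma 1 now gives that identity. Similarly, $\kappa_I(t)=\kappa_K(t)$ for $t\ge x_p^I$, and both sides of the second identity exceed every smaller $t$. ∎

### 4.2 Summaries of segments

**Definition 2.** A *search tree* for a staircase $\varphi$ is a binary tree whose nodes have half-open ranges. The root has range $\mathbb R$. An internal node with range $[a,b)$ has a *pivot* $p\in(a,b)$ and children with ranges $[a,p)$ and $[p,b)$. On the range of a leaf, $\varphi$ is constant.

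A *cursor* is a constant-size record of a node. It gives the depth, the range, the pivot if any, and the values of $\varphi$ at the pivot and at both ends of the range (limits at infinite ends). We require that a cursor can be placed at the root, or moved to a child, in constant time.

One descent evaluates $\varphi(t)$ or the left limit $\varphi(t-)$.

For a segment $A=[l,r]$, put $F_A=\sum_{i\in A}f_i$ and $d_A=\sum_{i\in A}d_i$. Its *head* and *tail* are the staircases
$$H_A=\max_{l\le c\le r}\sum_{i=l}^c d_i,\qquad G_A=d_A-H_A=\min_{l\le c\le r}\sum_{i=c+1}^r d_i .$$

**Definition 3.** A *summary of height $\delta\ge1$* for $A$ provides search trees of height at most $\delta$ for $H_A$ and $G_A$. It evaluates $F_A(t)$ and $\int_\alpha^\beta H_A$ in $O(\delta)$ time. It also records $o_r-o_l$ and the largest breakpoint of the $f_i$, $i\in A$.

When $A$ is placed in another sequence, all its offsets $o_i$ change by the same constant. Its functions are merely translated, so the same summary can be used.

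**Lemma 3.** *(a) For a segment of length $\ell$, a summary of height $O(\log2\ell)$ can be built in $O(\ell\log 2\ell)$ time.*

*(b) After preprocessing in $O(n\log^2n)$ time and space, any reference segment of length $\ell$ can be split in $O(\log2\ell)$ time into at most two segments with stored summaries of height $O(\log 2\ell)$.*

*Proof.* (a) Fix a balanced binary search tree on the at most $3\ell$ breakpoints. Represent a staircase with jumps at these points by its value at $-\infty$ and a copy of this tree. A node stores its own jump and, over its subtree, the sums of the jumps and of jump times position. A null pointer stands for a subtree without jumps.

These sums support cursors. They also give integrals in two descents, since a jump of size $w$ at $p$ contributes $w((\beta-p)^+-(\alpha-p)^+)$ to $\int_\alpha^\beta$. A difference of two stored staircases is handled by walking both trees together.

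Adding $d_i$ changes at most three paths. To replace $\varphi$ by $\max\{0,\varphi\}$ when $\varphi$ takes both signs, find the first $p$ with $\varphi(p)>0$. Set the value at $-\infty$ to zero, delete all jumps left of $p$, and set the jump at $p$ to $\varphi(p)$. For $\min\{0,\varphi\}$, delete all jumps right of $p$ and set the jump at $p$ to $-\varphi(p-)$. Each of these changes one path, and the cases without a sign change are trivial. Copying the changed paths preserves all earlier versions.

Now use the recurrences
$$H_{[l,r]}=d_l+\max\{0,H_{[l+1,r]}\},\qquad G_{[l,r]}=\min\{0,G_{[l,r-1]}+d_r\},$$
starting from $H_{[i,i]}=d_i$ and $G_{[i,i]}=0$. Maintain $d_A$, $F_A(0)$ and the two recorded numbers alongside. The first recurrence gives summaries of all suffixes of the segment, and the second gives summaries of all prefixes. The total time and space are $O(\ell\log2\ell)$.

(b) Number the positions of a reference sequence from zero. Apply this construction to every dyadic interval $[j2^h,(j+1)2^h-1]$, truncated at the end of the sequence. The total cost is $O(n\log^2n)$.

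Given $l<r$, climb the tree of dyadic intervals to the least $h$ with $\lfloor r/2^h\rfloor-\lfloor l/2^h\rfloor\le1$. This difference then equals one, and $h=O(\log2\ell)$. So $[l,r]$ is a suffix of one dyadic interval of level $h$ followed by a prefix of the next. ∎

### 4.3 Searching many trees at once

Let $\varphi_1,\dots,\varphi_m$ have search trees of height at most $\delta$. Let $\Pi$ be a predicate on $\mathbb R^m$ that can be evaluated in $O(m)$ time and is *monotone*, meaning that it stays true when arguments increase. Suppose that
$$t^*=\min\{t:\Pi(\varphi_1(t),\dots,\varphi_m(t))\}$$
exists. Testing one value of $t$ by full descents costs $O(m\delta)$. We want the whole search to cost that much. We therefore explore several intervals tentatively and use weights to divide the work among them.

A *zone* has a nonempty half-open interval, a positive weight, and for each $i$ a cursor for $\varphi_i$ whose range meets the interval. A cursor *covers* the zone if its range contains the interval. There are two kinds of zones.

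- In a *simple* zone all cursors cover. It is *settled* if at least $m/2$ of them are at leaves.
- A *compound* zone is made by *merging* two zones, which it stores. Its interval is their convex hull, and its weight is twice the larger of their weights. For each $i$ it takes the deeper of their two cursors.

We keep an ordered list of disjoint zones and use two operations.

**Try**, applied to a run of consecutive zones with convex hull $J$. For each $i$, start from the deepest cursor for $\varphi_i$ in the run. While its node is internal, its range contains $J$, and its pivot is outside $J$, move to the child whose range contains $J$.

If the total number of moves reaches $m$, stop. Give each moved cursor to every zone of the run, and halve the weights of these zones. We call this an *advance*.

Otherwise every cursor ends at a leaf meeting $J$, or has its pivot or an end of its range in $J$. So we know a value $\varphi_i(q_i)$ with $q_i\in J$ for each $i$. Return $\Pi(\varphi_1(q_1),\dots,\varphi_m(q_m))$. By monotonicity,
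$$\text{true}\ \Rightarrow\ t^*\le\max_iq_i<\sup J,\qquad \text{false}\ \Rightarrow\ t^*>\min_iq_i\ge\inf J.\tag{3}$$

**Open**, applied to one zone $Z$.

- If $Z$ is compound, replace it by its two stored zones, each with half the weight of $Z$. Every cursor of $Z$ that covers $Z$ replaces the corresponding cursor in both.
- If $Z$ is simple and unsettled, let $\mu$ be a median of the pivots of its internal cursors. Replace $Z$ by the simple zones $Z\cap(-\infty,\mu)$ and $Z\cap[\mu,\infty)$, dropping an empty one. Each gets half the weight and a copy of the cursors. In the first, cursors with pivot at least $\mu$ move to the left child. In the second, cursors with pivot at most $\mu$ move to the right child.
- If $Z$ is settled, apply Try to it. Unless this is an advance, *retire* $Z$: remove it from the list and record it with the answer.

**Algorithm 1: Simultaneous search**

Start with the simple zone $\mathbb R$, of weight 1, with all cursors at the roots. Perform $90\delta$ rounds, stopping early if the list becomes empty. In each round, let $W$ be the total weight at its start.

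1. While some zone has weight greater than $W/8$, open it.
2. If the total weight still exceeds $7W/8$, take the shortest prefix and the shortest suffix of the list that each weigh at least $W/4$. Apply Try to the zones between them. On true discard the suffix, and on false discard the prefix.
3. While there are more than $1024$ zones, merge an adjacent pair of least total weight.

**Lemma 4.** *In $O(m\delta)$ time one can find an interval $[a,b)$ containing $t^*$, together with at least $m/2$ functions $\varphi_i$ that are constant on it and their values there.*

*Proof.* We show that the total weight falls geometrically, while the weight attached to $t^*$ cannot fall far.

*The total weight.* An opening replaces a zone by at most two zones of half its weight. A zone of weight $w$ therefore causes fewer than $16w/W$ openings in step 1. So a round has at most 15 openings and at most 15 merges. The list has bounded length, and a round costs $O(m)$.

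Step 1 does not increase the total weight. If step 2 applies, the prefix and the suffix each weigh less than $3W/8$. They are therefore disjoint, and the zones between them weigh more than $W/8$. Whatever Try does, at least $W/16$ is lost. In all cases the total after step 2 is at most $15W/16$.

In step 3 the lightest pair carries at most $1/512$ of the current total, and merging adds at most that amount. A round thus multiplies the total by at most
$$\tfrac{15}{16}\left(1+\tfrac1{512}\right)^{15}<e^{-1/32}.$$
At the end the total is less than $e^{-90\delta/32}<2^{-4\delta}$.

*The zone of $t^*$.* Let $Z^*$ be the simple zone containing $t^*$. By (3) it is never discarded. Until it retires, it is in the list or is nested in $\nu$ compound zones, the outermost of which is in the list. Call $Z^*$ and these compound zones its *holders*. Define

- $\omega$ as the weight of the outermost holder, divided by $2^\nu$;
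- $e_i$ as the greatest depth of a cursor for $\varphi_i$ that belongs to a holder and covers that holder.

Initially $\omega=1$, and always $0\le\sum_ie_i\le m\delta$.

By induction, each cursor of a compound zone is at least as deep as the corresponding cursors of its stored zones, and no cursor is replaced by a shallower one. In particular, $e_i$ is at most the depth of the outermost holder's cursor for $\varphi_i$. Four operations affect the holders.

- A merge decreases neither $\omega$ nor any $e_i$.
- Opening a compound holder preserves $\omega$. No $e_i$ decreases, because covering cursors are handed down.
- Splitting $Z^*$ halves $\omega$. More than $m/2$ of its cursors are internal, and at least half of these move in the part containing $t^*$. So $\sum e_i$ grows by at least $m/4$.
- An advance involving the outermost holder halves $\omega$. Each moved cursor starts at depth at least $e_i$ and ends up covering that holder. So $\sum e_i$ grows by at least $m$.

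Hence $\omega$ is halved at most $4\delta$ times. The total weight is therefore at least $2^{-4\delta}$ until $Z^*$ retires. It follows that $Z^*$ does retire.

*Identifying it.* Retired zones are disjoint. By (3), $Z^*$ is the leftmost one with answer true or the rightmost one with answer false. If there are two candidates, let $c$ be the left end of the one further right. Then $t^*<c$ if and only if $\Pi(\varphi_1(c-),\dots,\varphi_m(c-))$ holds, which we test in $O(m\delta)$ time. Since $Z^*$ is settled, it is the required interval. ∎

### 4.4 Solving a chain

In this subsection each $d_i$ is a sum of at most two staircases with search trees of height at most $\delta$. A *probe of $I$ at $j$* returns $v=x_j^I$ and the *level set* $\{i\in I:x_i^I=v\}$, which is an interval.

**Lemma 5.** *A probe of $I$ takes $O(|I|\delta)$ time.*

*Proof.* Let $c$ and $c'$ range from $\min I-1$ to $\max I$. By Lemma 1, $x_j^I\le t$ if and only if $\max_{c\ge j}\Phi_t(c)\ge\max_{c'<j}\Phi_t(c')$, that is,
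$$\max_{c\ge j}\ \min_{c'<j}\ \sum_{c'<i\le c}d_i(t)\ge0 .$$
This is a monotone predicate of $m\le2|I|$ staircase values.

To compress it, use the associative product
$$(s,u,w)(s',u',w')=(s+s',\ \max\{u,s+u'\},\ \max\{w,s+w'\}).$$
Write a letter $(z,-\infty,-\infty)$ for each staircase value $z$, in order. At each cut position $c$, insert the letter $(0,0,-\infty)$ if $c<j$, and $(0,-\infty,0)$ otherwise. The predicate says that the third entry of the product is at least the second. If all but $m'$ values are fixed, multiplying out the runs of constant letters leaves at most $2m'+1$ letters.

We find the infimum $t^*$ of the $t$ satisfying such a predicate recursively, given that some $t$ satisfies it. If it holds at $-\infty$, return $-\infty$. This includes the case $m=0$. Otherwise apply Lemma 4, substitute the constants, compress, and recursively find the infimum $t'$ for the new predicate. The two predicates agree on $[a,b)\ni t^*$, so $t^*=\max\{a,t'\}$. The number of functions at least halves in each call, so the total time is $O(|I|\delta)$.

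The level set is $[\kappa_I(v-)+1,\kappa_I(v)]$. It is found by evaluating every staircase at $v-$ and at $v$. ∎

To compute all of $x^I$ for $I=[a,b]$, we sweep from left to right. The processed prefix $[a,p]$ is partitioned into intervals called *parts*, each labelled *flat* or *deferred*. We maintain two invariants:

1. On each part $Q$, the vector $x^{[a,p]}$ equals $x^Q$. It is constant there if $Q$ is flat.
2. Each deferred part satisfies $|Q|\le p-\max Q$.

Each part stores its last value. For a new deferred part, this value is found by a probe.

**Algorithm 2: Solving a chain on $[a,b]$**

Set $p=a-1$ and $\ell=1$. While $p<b$, do the following.

1. Set $q=\min\{b,p+\ell\}$, $C=[p+1,q]$ and $V=\emptyset$.
2. Probe $V\cup C$ at $p+1$, obtaining $v$ and its level set $B$. Suppose a part $Q$ directly precedes $V\cup C$ and has last value at least $v$. Then put $\lambda=|V\cup C|$, add $Q$ to $V$, add further preceding parts as long as $|V\cup C|$ stays at most $2\lambda$, and repeat this step.
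3. Remove the parts contained in $B$. If $B$ overlaps another part $Q$, replace it by the deferred part $Q\setminus B$. Append $B$ as a flat part.
4. Set $Y=C\setminus B$. While $Y\neq\emptyset$, probe $Y$ at $j=\lfloor(\min Y+q)/2\rfloor$. Append the portion left of the level set as a deferred part, if nonempty. Append the level set as a flat part, and let $Y$ be the remaining portion.
5. Set $p=q$ and $\ell=|B|$.

Finally, output the values of the flat parts and solve each deferred part recursively.

**Lemma 6.** *Algorithm 2 computes $x^I$ in $O(|I|\delta)$ time.*

*Proof.* *One iteration.* Write $x=x^{[a,q]}$ and $v^*=x_{p+1}$, and let $B^*$ be the level set of $v^*$ in $x$. Lemma 2 gives
$$x_i=\min\{x_i^{[a,p]},v^*\}\qquad(i\le p).\tag{4}$$
A probe in step 2 is clearly correct if no part precedes $V\cup C$. Otherwise let $r=\max Q$ and let $u$ be the last value of $Q$. Then $x_r\le u$, and $x_i=\max\{x_i^{V\cup C},x_r\}$ on $V\cup C$. If $u<v$, it follows that $v^*=v$ and $B^*=B$. If $u\ge v$, then $v^*\le u$, and (4) gives $[r,p]\subseteq B^*$.

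In the latter case $V\subseteq B^*$. Also $|Q|\le|B^*|$: a flat $Q$ lies in $B^*$, and a deferred $Q$ has $|Q|\le|V|$. So every interval probed in step 2 has size at most $2(|B^*|+|C|)$. The size more than doubles in any two successive enlargements. Hence step 2 finds $B=B^*$ in $O((|B|+|C|)\delta)$ time.

By (4), values left of $B$ do not change, and a flat part is either disjoint from $B$ or contained in it. All new boundaries between parts lie at strict increases, so Lemma 2 preserves invariant 1. A part cut in step 3 is deferred and has size at most $|B|$ by invariant 2, which bounds the cost of its probe.

In step 4, $|Y|$ at least halves each time. A new deferred part ends before $j$ and has size at most $j-\min Y\le q-j$, so invariant 2 is preserved. The iteration costs $O((|B|+|C|)\delta)$.

*One sweep.* Let $B_s$ and $C_s$ be the sets of iteration $s$. The $C_s$ partition $I$, and $|C_{s+1}|=|B_s|$ unless iteration $s+1$ is the last. Hence $\sum_s|B_s|\le3|I|$, and the sweep costs $O(|I|\delta)$.

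*The recursion.* Let $U$ be the union of the deferred parts at the end. An index in a flat part stays in a flat part. So each $B_s$ is an interval that avoids $U$ and contains $\min C_s$.

Let $s_1<s_2<\cdots$ be the iterations for which $C_s$ meets $U$. We have $s_1\ge2$, since $C_1=B_1$. If $j'\ge j+2$, an element of $C_{s_j}\cap U$ lies strictly between $\min C_{s_j-1}$ and $\min C_{s_{j'}-1}$. Thus $B_{s_j-1}$ and $B_{s_{j'}-1}$ are disjoint. Each index belongs to at most two of these sets, so
$$|U|\le\sum_j|C_{s_j}|\le\sum_j|B_{s_j-1}|\le2(|I|-|U|).$$
The recursive calls have total size at most $2|I|/3$, and their costs form a geometric series. They return the correct values by invariant 1. ∎

### 4.5 The main algorithm

The input is a sequence of $N$ aircraft in $k$ pieces, and an increasing list of at most $k$ *marked* positions whose landing times are wanted.

**Algorithm 3: Single runway**

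1. Cut the pieces so that every marked aircraft starts a piece and no piece is longer than $\lceil N/k\rceil$. Apply Lemma 3 to obtain segments $A_1,\dots,A_r$ with summaries.
2. Compute the offset of the first aircraft of each $A_j$, and hence the translation of its summary.
3. Use Algorithm 2 to solve the chain
$$\tilde d_1=H_{A_1},\qquad \tilde d_j=G_{A_{j-1}}+H_{A_j}\quad(2\le j\le r).$$
Call the solution $y_1,\dots,y_r$. Let $y_{r+1}$ be the largest breakpoint in all the segments.
4. Compute
$$u\Lambda+w=\sum_{j=1}^r\Big(F_{A_j}(y_{j+1})-\int_{y_j}^{y_{j+1}}H_{A_j}(t)\,dt\Big).\tag{5}$$
5. If $u>0$, report infeasibility. Otherwise return the penalty $w$, and the time $ST_i=y_j+o_i$ for each marked $i=\min A_j$.

## 5 Proof of Optimality

**Theorem 1.** *For a sequence given in $k$ pieces, Algorithm 3 decides whether (1) is feasible. If so, it returns the minimum penalty and the times of the marked aircraft in an optimal schedule. This schedule does not depend on the choice of pieces or marks.*

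*Proof.* First let $\Lambda$ be a positive real. Near $-\infty$ every head is negative and every tail is nonpositive. Near $+\infty$ every head is positive and every tail is zero. So the $\tilde d_j$ form a chain.

Write $x=x^{[1,N]}$ and $\kappa=\kappa_{[1,N]}$ for the original chain. Since $H_A+G_A=d_A$,
$$\sum_{i\le j}\tilde d_i(t)=\sum_{i<j}d_{A_i}(t)+H_{A_j}(t)=\max_{c\in A_j}\Phi_t(c).$$
The largest maximizing prefix of the new chain is therefore indexed by the segment containing $\kappa(t)$, and is empty if $\kappa(t)=0$. Lemma 1 gives $y_j=x_{\min A_j}$.

For $i\in A_j$ we have $y_j\le x_i\le y_{j+1}$. For $y_j\le t<y_{j+1}$ we have $\kappa(t)\in A_j$, so
$$\sum_{i\in A_j:\,x_i\le t}d_i(t)=H_{A_j}(t).$$
By (2), the $j$-th term of (5) equals $\sum_{i\in A_j}f_i(x_i)$. Thus (5) is the minimum of $\sum_if_i$ over nondecreasing vectors.

Both $x$ and the run of the algorithm are determined by finitely many comparisons of expressions affine in $\Lambda$. For all large $\Lambda$, the vector $x$ is therefore the same, and the real run agrees with the symbolic one. Since $x$ is optimal for all large $\Lambda$, it minimizes the total window violation and, subject to that, the penalty. These two quantities are $u$ and $w$. ∎

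## 6 Multiple Runways

As in [1], suppose that aircraft on different runways need no separation. Once the allocation and the order on each runway are given, the runways are independent instances of (1).

Pieces may come from any reference sequence. Algorithm 3 therefore also evaluates exchanges of aircraft, or of whole blocks, between runways. If runway $\rho$ has $N_\rho\ge1$ aircraft in $k_\rho$ pieces, with totals $N$ and $k$, concavity of the logarithm gives
$$\sum_\rho k_\rho\log(2N_\rho/k_\rho)\le k\log(2N/k).$$
The bound of Theorem 2 below thus holds for all runways together. We do not optimize the allocation itself.

## 7 Algorithm Run-Time Complexity

**Theorem 2.** *After the reference sequences are preprocessed in $O(n\log^2n)$ time and space, Algorithm 3 runs in deterministic worst-case time $O(k\log(2N/k))$. No preprocessing is needed if all pieces are single aircraft.*

*Proof.* The marks add at most $k$ cuts, and the length limit adds at most $k$ more. Lemma 3 at most doubles the number of pieces, so $r\le6k$. All summaries have height $\delta=O(\log(2N/k))$, and a single aircraft is summarized in constant time. Steps 1, 2, 4 and 5 cost $O(\delta)$ per segment. Step 3 costs $O(r\delta)$ by Lemma 6. ∎

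An *algebraic computation tree* performs arithmetic operations on its real inputs and branches on signs. We allow it arbitrary constants, so preprocessing is free. Once the reference data and the endpoints of the pieces are fixed, any algorithm in the model of Section 3 unfolds into such a tree.

**Theorem 3.** *Let $2\le k\le N$. There are a reference sequence and an arrangement of at most $k$ pieces, with at most $N$ aircraft, for which computing the minimum penalty from the data of the single aircraft requires algebraic computation trees of depth $\Omega(k\log(2N/k))$.*

*Proof.* Put $r=\lfloor k/2\rfloor$ and $b=\lfloor N/r\rfloor\ge2$. All separations and unit penalties equal 1. The sequence consists of groups $j=0,\dots,r-1$, which we describe in the coordinates $x_i=ST_i-(i-1)$.

Group $j$ starts with a single aircraft whose window is one point $z_j\in(jb,(j+1)b)$. It continues with a reference segment of $b-1$ aircraft with targets $jb+1,\dots,jb+b-1$ and wide windows. It is optimal to place each of these at the maximum of its target and $z_j$. The minimum penalty is
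$$\sum_{j=0}^{r-1}\sum_{i=1}^{b-1}(z_j-jb-i)^+ .$$
This function agrees with $b^r$ distinct affine functions on $b^r$ open boxes.

Each leaf of the tree outputs a rational function of $z$. For each box, some leaf is reached from a subset of positive measure, so its rational function is identically the affine function of that box. There are thus at least $b^r$ leaves. The depth is at least $r\log_3b=\Omega(k\log(2N/k))$. ∎

## 8 Results for a Changing Sequence

As changes accumulate, the current sequence drifts away from the reference sequences. We now allow any number of changes. An *update* deletes an aircraft, or inserts one at the front or after a named aircraft. A *query* asks for feasibility and the minimum penalty in (1). Here $N$ is a given bound on the length of the sequence, which is initially empty.

**Theorem 4.** *For each $0<\gamma\le1/2$, there is a deterministic structure with worst-case update time $O(N^\gamma\log N)$ and query time $O(N^{1-\gamma}\log N)$. In particular, both can be $O(\sqrt N\log N)$.*

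*Proof.* Put $b=\lceil N^\gamma\rceil$. Divide the sequence into blocks of at most $b$ aircraft, such that any two adjacent blocks together have more than $b$. There are $O(N/b)$ blocks. Each has a summary relative to its own first aircraft, and each aircraft points to its block.

After an update, split an overfull block in half or remove an empty one. Then merge adjacent blocks of combined size at most $b$ while any exist. Only $O(1)$ boundaries violate the size condition, and a merge creates no new violation. So $O(1)$ summaries must be rebuilt, at cost $O(b\log 2b)$ by Lemma 3(a).

A query runs steps 2–5 of Algorithm 3 on the blocks. By Lemma 6 this takes $O((N/b)\log N)$ time. ∎

In the Online Matrix-Vector problem, an $s\times s$ Boolean matrix is followed by $s$ Boolean vectors. Each Boolean product must be output before the next vector arrives. The *OMv conjecture* [19] states that for no $\varepsilon>0$ can this be done in total time $O(s^{3-\varepsilon})$ with error probability at most $1/3$.

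**Theorem 5.** *Assume the OMv conjecture, and let $0<\gamma\le1/2$ and $\varepsilon>0$. No word-RAM structure has both amortized update time $O(N^{\gamma-\varepsilon})$ and amortized query time $O(N^{1-\gamma-\varepsilon})$, even with error probability $1/3$ per query. This holds already when all separations and unit penalties are 1, all targets are integers, and all windows are $[0,N]$.*

*Proof.* Let $m=\lceil s^{\gamma/(1-\gamma)}\rceil\le s$. We first show how to compute $u^{\mathsf T}M$ for a fixed $M\in\{0,1\}^{s\times m}$ and arriving vectors $u\in\{0,1\}^s$.

Put $Q=s(m+1)+2m$ and $N=3Q$. The first $Q$ and last $Q$ aircraft are *anchors*, with targets equal to their positions. Between them are $2m$ *spares* with target 0, and $s$ rows. Of these spares, $z$ precede the rows and $2m-z$ follow them.

Row $r$ consists of aircraft $(r,1),\dots,(r,m)$ and one further spare. That spare is first in the row if $u_r=1$ and last otherwise. Aircraft $(r,c)$ therefore has position $p_{rc}+z+u_r$, where $p_{rc}=Q+(r-1)(m+1)+c$. Give it the fixed target $p_{rc}+2cM_{rc}$.

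It is optimal to land every aircraft at the time equal to its position. Indeed, in any feasible schedule $ST_i-i$ is nondecreasing. Let $\alpha$ and $\beta$ be its values at positions $Q$ and $2Q+1$, and put $\eta=(-\alpha)^++\beta^+$. The anchors pay at least $Q\eta$. Each of the $Q$ middle aircraft has $|ST_i-i|\le\eta$, so together they save at most $Q\eta$.

The spares pay the sum of their positions. They occupy the middle positions not taken by the aircraft $(r,c)$, so for fixed $u$ this sum is affine in $z$. The minimum penalty is therefore
$$P(z)=\sum_{r,c}|z+u_r-2cM_{rc}|+(\text{an affine function of }z).$$
The second difference of $|z-a|$ on the integers is 2 at $z=a$ and 0 elsewhere. By parity,
$$P(2c)-2P(2c-1)+P(2c-2)=2\sum_ru_rM_{rc}\qquad(1\le c\le m).$$
Setting $u$ and running through $z=0,\dots,2m$ takes $O(s)$ updates and $O(m)$ queries.

Split the transpose of an OMv matrix into $\lceil s/m\rceil$ such matrices, padding with zeros, and use one structure for each. Building them and processing all $s$ vectors takes $O(s^3/m)$ updates and $O(s^2)$ queries. Since $N^\gamma=\Theta(m)$ and $N^{1-\gamma}=\Theta(s)$, the total time would be $O(s^3N^{-\varepsilon}+s^3/m)$. Taking majority answers over $O(\log s)$ independent copies controls the error. This contradicts the conjecture. ∎

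## 9 Conclusion

With separations between consecutive aircraft, a landing sequence assembled from $k$ preprocessed pieces can be optimized exactly in $O(k\log(2N/k))$ time. For $k\ge2$, no algebraic computation tree does asymptotically better in the worst case. Under unrestricted insertions and deletions, $O(\sqrt N\log N)$ time per operation suffices, and the exponent is optimal under the OMv conjecture.

These bounds are asymptotic. We have not tuned the constants in Algorithm 1 or run experiments. It remains open whether comparable re-optimization bounds hold when separations between nonconsecutive aircraft can bind.
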